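# One-Step Bias Reduction of Arbitrary Order for Local Linear Derivative Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang and Braun (2026) showed that $l$ data sharpening steps reduce the bias of the local linear derivative estimator to $O(h^{2l+2})$. We prove that one step of their method gives any prescribed order, provided that the nonnegative kernel is chosen suitably. An explicit mixture of $r$ normal densities gives order $4r$. We determine exactly the largest one-step order available to kernels of kurtosis $\kappa$, and show that it equals $\exp\{(\pi/3+o(1))\kappa\}$ as $\kappa\to\infty$. The kernel can also be chosen so that the one-step estimator comes within any factor $1+\eta$ of Pinsker's minimax risk. Neither the Gaussian iteration, with any number of steps, nor local polynomials of a fixed degree can approach this constant. With spacing weights and reflected data, the bias reduction extends to irregular designs and to the boundary.

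## 1. Introduction

The slope of a local linear fit is a simple estimator of the derivative of a regression function. With a nonnegative kernel, its interior bias is of order $h^2$ however smooth the function is (Fan and Gijbels, 1996). Data sharpening reduces bias by adjusting the observations before they are smoothed. It was introduced for regression by Choi et al. (2000), and is closely related to the twicing of Tukey (1977) and Stuetzle and Mittal (1979). Braun et al. (2020) applied it to derivatives. In density estimation, Hall and Minnotte (2002) reached arbitrary order through perturbations built from estimated derivatives of the density.

High orders can also be obtained from signed kernels (Gasser and Müller, 1984), from polynomials of high degree, or by combining bandwidths (Cheng et al., 2018). When the smoother is kept simple, the results known to us gain two powers of $h$ per iteration. Park et al. (2009) proved this for the boosted Nadaraya–Watson estimator, Chen et al. (2025) for iterated sharpening of the mean, and Chang and Braun (2026) for the local linear slope.

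This paper shows that, for the slope, iteration is unnecessary. We keep the estimator of Chang and Braun, including its single bandwidth and its first coefficient, and stop after one step. The order of the bias is then decided by a moment problem for the kernel. We solve this problem within the class of probability densities and find the exact kurtosis threshold for each order. For example, a normal density with about one per cent of normal contamination gives bias $O(h^8)$, where the earlier theorem gives $O(h^4)$. Some choice of kernel is unavoidable, because the order $2l+2$ is exact for the Gaussian kernel. However, an arbitrarily small contamination of any given kernel is enough.

Chang and Braun left the variance and the boundary for further study. We show that two local linear fits with nonnegative weights can approach the exact minimax constant over a Sobolev ball of any smoothness above one. We also give bias and variance bounds that hold on the whole design interval.

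## 2. Background

### 2.1. Sharpened Local Linear Derivative Estimation

Let $Y_i=g(x_i)+\varepsilon_i$, $i=1,\dots,n$, where the errors are independent with mean zero and variance $\sigma^2$. A *kernel* will always mean a symmetric probability density $K$ with finite moments $\mu_j=\int u^jK(u)\,du$ of all orders. Its kurtosis is $\kappa(K)=\mu_4/\mu_2^2$.

In the interior of a uniform design, the expected intercept and slope of the local linear fit are represented by
$$
L_0[g](x)=\int K(u)g(x+hu)\,du,\qquad L_1[g](x)=\frac1{\mu_2h}\int uK(u)g(x+hu)\,du .
$$
With $R=I-L_0$ and $A(z)=1+\alpha_1z+\dots+\alpha_lz^l$, the sharpened function is $g_l=A(R)g$.

On data, one step consists of computing the local linear fitted values $\hat Y_i$, forming
$$
Y_i^*=Y_i+\alpha(Y_i-\hat Y_i),\tag{1}
$$
and taking the local linear slope $\hat g_1'(x)$ of the $Y_i^*$. Both fits use the same $K$ and $h$.

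### 2.2. Existing Bias Reduction Results

Theorem 3.4 of Chang and Braun (2026) states that, for sufficiently smooth $g$, suitable constants $\alpha_1,\dots,\alpha_l$ give
$$
L_1[g_l]-g'=O(h^{2l+2}).
$$
They find $\alpha_j=1$ for the Gaussian kernel, and in general
$$
\alpha_1=\frac{\mu_4}{3\mu_2^2},\qquad \alpha_2=\frac{5\mu_4^2-\mu_2\mu_6}{30\mu_2^4},\qquad \alpha_3=\frac{3\mu_2^2\mu_8-70\mu_2\mu_4\mu_6+175\mu_4^3}{1890\mu_2^6}.\tag{2}
$$

For the mean function, no kernel can improve on the order $2l+2$. Indeed, $g-L_0[g_l]=P(R)g$, where $P(z)=1-(1-z)A(z)$ is a nonzero polynomial of degree at most $l+1$, and $R^jg$ has exact order $h^{2j}$ for general $g$. This obstruction does not apply to the slope, where $L_1$ takes the place of $L_0$.

## 3. One-Step Data Sharpening for Derivative Estimation

We first solve the problem over all kernels. We then give explicit solutions and study their statistical cost.

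### 3.1. General framework

Let $\varphi(t)=\int\cos(tu)K(u)\,du$, and define the *filter* of the method by
$$
T(t)=-\frac{\varphi'(t)}{\mu_2t}\,A\{1-\varphi(t)\}.\tag{3}
$$
It is smooth and even, with $T(0)=1$. The *order* of the method is the order of the zero of $T-1$ at the origin. Rescaling $K$ only dilates $T$ and leaves the order unchanged.

**Lemma 3.1.** *Suppose that $T(t)=1+ct^{2N}+O(t^{2N+2})$, and that $g^{(2N+1)}$ is bounded and continuous on $\mathbb R$. Then $\|L_1[g_l]-g'\|_\infty\le Ch^{2N}\|g^{(2N+1)}\|_\infty$, and*
$$
L_1[g_l](x)-g'(x)=(-1)^Nc\,h^{2N}g^{(2N+1)}(x)+o(h^{2N}).
$$

*Proof.* Composing the convolutions gives $L_1[g_l](x)=h^{-1}\int W(u)g(x+hu)\,du$. The function $W$ is odd, has finite absolute moments, and satisfies
$$
\int W(u)e^{itu}\,du=itT(t).\tag{4}
$$
Hence $\int uW=1$, the other moments up to degree $2N$ vanish, and $\int u^{2N+1}W=(-1)^N(2N+1)!\,c$. Taylor's theorem and dominated convergence give both claims. ∎

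The next lemma gives all the coefficients in (2), together with the exact order for every kernel. We write $[y^j]$ for the coefficient of $y^j$.

**Lemma 3.2.** *Define the formal series $z(y)=\sum_{k\ge1}(-1)^{k-1}\mu_{2k}y^k/(2k)!$, and set*
$$
\alpha_j^*=\frac{\mu_2}{2}\,[y^j]\Big(\frac{y}{z(y)}\Big)^{j+1}.
$$
*With the convention $\alpha_j=0$ for $j>l$, the order of the method is $2\inf\{j\ge1:\alpha_j\ne\alpha_j^*\}$.*

*Proof.* Let $y(z)$ be the inverse series and put $A^*(z)=\mu_2y'(z)/2$. By Lagrange inversion, $A^*(z)=\sum_{j\ge0}\alpha_j^*z^j$, with $\alpha_0^*=1$. In the variable $y=t^2$, the Taylor series of (3) is $(2/\mu_2)z'(y)A\{z(y)\}$. Therefore
$$
T-1=(2/\mu_2)\,z'(y)\,(A-A^*)\{z(y)\}
$$
as formal series. Since $z'(0)=\mu_2/2\ne0$, the claim follows. ∎

In particular, one step has order at least four only when $\alpha=\alpha_1^*=\kappa(K)/3$. The order obtained with this coefficient is called the *one-step order* of $K$.

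When $l=1$ and $K$ is scaled so that $\alpha\mu_2=1$, formula (3) becomes
$$
tT(t)=\psi'(t)\{1+\psi(t)\}=\tfrac12\frac{d}{dt}\{1+\psi(t)\}^2,\qquad \psi=\alpha(1-\varphi).\tag{5}
$$
The bias would vanish if $\psi(t)$ were $\sqrt{1+t^2}-1$. This is the characteristic exponent of a normal inverse Gaussian law (Barndorff-Nielsen, 1997). Its Lévy density is $w(u)/u^2$, where
$$
w(u)=\frac1\pi\int_0^\infty \exp\Big(-y-\frac{u^2}{4y}\Big)\,dy .
$$

**Lemma 3.3.** *The function $w$ is continuous, with $w\le w(0)=1/\pi$. For each $b\in(0,1)$,*
$$
\pi^{-1}e^{-|u|}\le w(u)\le C_be^{-b|u|}.\tag{6}
$$
*Moreover,*
$$
\int\frac{1-\cos tu}{u^2}\,w(u)\,du=\sqrt{1+t^2}-1,\tag{7}
$$
*and $m_{2k}:=\int u^{2k-2}w(u)\,du=(2k-1)!!\,(2k-3)!!$ for $k\ge1$.*

*Proof.* The first assertion is clear. For the lower bound, restrict the integral to $y\ge|u|/2$. For the upper bound, use $y+u^2/(4y)\ge(1-b)y+b|u|$.

Let $Z$ be standard normal and let $\phi_z$ denote the $N(0,z^2)$ density. The substitution $y=u^2/(2z^2)$ gives $w(u)/u^2=E\{Z^{-2}\phi_Z(u)\}$, from which the moments follow. The left side of (7) is $E\{(1-e^{-t^2Z^2/2})/Z^2\}$. It vanishes at zero and has derivative $t/\sqrt{1+t^2}$. ∎

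**Lemma 3.4.** *Let $N\ge2$ and $\alpha\mu_2=1$. One step with coefficient $\alpha$ has order at least $2N$ if and only if $\alpha\mu_{2k}=m_{2k}$ for $1\le k\le N$.*

*Proof.* By (5), $T=1+O(t^{2N})$ is equivalent to $(1+\psi)^2=1+t^2+O(t^{2N+2})$. This is in turn equivalent to $\psi=\sqrt{1+t^2}-1+O(t^{2N+2})$. Compare Taylor coefficients using (7). ∎

We also need a standard fact about the truncated moment problem.

**Lemma 3.5.** *Let $\Lambda$ be a linear functional on real polynomials of degree at most $2N$ that vanishes on odd polynomials. Suppose that $\Lambda(P^2)>0$ for every nonzero $P$ of degree at most $N$. Then $\Lambda(P)=\int Pf$ for some even nonnegative $f\in C_c^\infty$.*

*Proof.* The vectors $(\int u^{2k}f)_{k=0}^N$ of such functions form a convex cone. Suppose that $(\Lambda(u^{2k}))_{k=0}^N$ lies outside it. Separation gives a nonzero even polynomial $P$ of degree at most $2N$ with $\Lambda(P)\le0$ and $\int Pf\ge0$ for all such $f$. Then $P\ge0$ on $\mathbb R$, so $P$ is a sum of two squares. This gives $\Lambda(P)>0$, a contradiction. ∎

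For $r\ge1$, define
$$
a_r=\max_q\Big\{2\int qw-\int u^2q^2w\Big\}=\max_{q\ne0}\frac{(\int qw)^2}{\int u^2q^2w},\qquad \kappa_r=3a_r,\tag{8}
$$
where $q$ ranges over even polynomials of degree at most $2r-2$. The sequence $\kappa_r$ is nondecreasing and $\kappa_1=1$. These numbers are the thresholds in our main result.

**Theorem 3.6.** *Let $r\ge1$.*

1. *For every $\kappa>\kappa_r$, there is a kernel $K\in C_c^\infty$ of kurtosis $\kappa$ and one-step order at least $4r+2$. Thus, whenever $g^{(4r+3)}$ is bounded and continuous,*
$$
L_1[g+\alpha_1^*Rg]-g'=O(h^{4r+2}).
$$
2. *Every kernel of one-step order at least $4r$ has kurtosis greater than $\kappa_r$.*
3. *As $r\to\infty$, $\kappa_r\sim(3/\pi)\log r$.*

*Consequently, the largest one-step order among kernels of kurtosis $\kappa>1$ is exactly*
$$
M(\kappa)=2+4\max\{r:\kappa_r<\kappa\},
$$
*and $\log M(\kappa)\sim\pi\kappa/3$ as $\kappa\to\infty$. No kernel has infinite one-step order.*

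*Proof.* Let $\Lambda_\alpha$ be the linear functional that vanishes on odd polynomials and satisfies $\Lambda_\alpha(1)=\alpha$ and $\Lambda_\alpha(u^{2k})=m_{2k}$ for $k\ge1$. A polynomial of degree at most $2r+1$ can be written as $P=c-u^2q+u\tilde q$, where $q$ and $\tilde q$ are even and $\deg q\le2r-2$. Then
$$
\Lambda_\alpha(P^2)=\alpha c^2-2c\int qw+\int u^2q^2w+\int\tilde q^2w.\tag{9}
$$

For part 1, put $\alpha=\kappa/3>a_r$. The right side of (9) is at least $(\alpha-a_r)c^2$. It is also positive when $c=0$ and $P\ne0$. Lemma 3.5, with $N=2r+1$, gives a representing function $f$. The kernel $K=f/\alpha$ has kurtosis $\alpha m_4/m_2^2=\kappa$, and Lemma 3.4 gives its order.

For part 2, put $\alpha=\kappa(K)/3$ and rescale $K$ so that $\alpha\mu_2=1$. Let $q$ attain the first maximum in (8). Lemma 3.4 and (9) give
$$
0<\alpha\int(1-u^2q)^2K=\alpha-a_r .
$$

Part 3 is proved in Appendix A.1. The remaining statements follow because finite orders are even. ∎

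The quadratic problem (8) has the solution $a_r=v^\top H^{-1}v$, where $v_i=m_{2i}$ and $H_{ij}=m_{2i+2j}$ for $1\le i,j\le r$. Table 1 lists the first values. All three are below the Gaussian kurtosis of $3$.

**Table 1.** Kurtosis thresholds for one sharpening step.

| $r$ | $\kappa_r$ | Bias attainable when $\kappa>\kappa_r$ |
|---|---|---|
| 1 | $1$ | $O(h^6)$ |
| 2 | $37/25=1.48$ | $O(h^{10})$ |
| 3 | $11001/6125\approx1.796$ | $O(h^{14})$ |

**Corollary 3.7.** *Let $K$ be any kernel, $0<\eta<1$ and $r\ge1$. There is a kernel $\tilde K\in C_c^\infty$ such that $(1-\eta)K+\eta\tilde K$ has one-step order at least $4r+2$.*

*Proof.* Choose $\alpha$ with $\eta\alpha>a_r$, and rescale $K$ by a factor $\lambda$. Consider the functional with mass $\eta\alpha$, zero odd moments, and even moments $m_{2k}-(1-\eta)\alpha\lambda^{2k}\mu_{2k}$ for $1\le k\le2r+1$. It tends to $\Lambda_{\eta\alpha}$ as $\lambda\to0$. Positive definiteness is an open condition, so for small $\lambda$ Lemma 3.5 represents this functional by a function $\eta\alpha\tilde K$. The mixture satisfies Lemma 3.4. Finally, undo the rescaling. ∎

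### 3.2. The Gaussian mixture case

Explicit solutions come from quadrature. Let $z_1,\dots,z_{2r}$ be the zeros of the monic Hermite polynomial $\mathrm{He}_{2r}$, none of which is zero. Let $\lambda_j>0$ be the Gauss–Hermite weights, so that $\sum_j\lambda_jP(z_j)=EP(Z)$ whenever $\deg P<4r$. Define
$$
\alpha=\sum_{j=1}^{2r}\frac{\lambda_j}{z_j^2},\qquad K_r(u)=\frac1\alpha\sum_{j=1}^{2r}\frac{\lambda_j}{z_j^2}\,\phi_{z_j}(u).
$$
The nodes occur in pairs $\pm z$. Thus $K_r$ is a positive, unimodal mixture of $r$ centred normal densities.

**Proposition 3.8.** *If $g^{(4r+1)}$ is bounded and continuous, then for the kernel $K_r$,*
$$
L_1[g+\alpha Rg](x)-g'(x)=-4^{-r}h^{4r}g^{(4r+1)}(x)+o(h^{4r}).
$$

*Proof.* We have $\alpha\mu_2=\sum_j\lambda_j=1$. Applying the quadrature rule to $z^{4r}-\mathrm{He}_{2r}(z)^2$ gives $\sum_j\lambda_jz_j^{4r}=EZ^{4r}-(2r)!$. Hence
$$
\frac{\psi'(t)}t=\sum_j\lambda_je^{-t^2z_j^2/2}=(1+t^2)^{-1/2}-4^{-r}t^{4r}+O(t^{4r+2}).
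$$
Integration gives $1+\psi=\sqrt{1+t^2}+O(t^{4r+2})$. By (5), $T=1-4^{-r}t^{4r}+O(t^{4r+2})$, and Lemma 3.1 applies. ∎

For comparison, $l$ steps with the Gaussian kernel have the filter
$$
T_l^{G}(t)=1-(1-e^{-t^2/2})^{l+1}.\tag{10}
$$
One step with $K_r$ therefore has the same leading bias as $2r-1$ Gaussian steps.

**Example 3.9.** For $r=2$, the coefficient is $\alpha=5/3$ and the kernel is the density of
$$
\frac{5+2\sqrt6}{10}\,N(0,3-\sqrt6)+\frac{5-2\sqrt6}{10}\,N(0,3+\sqrt6).
$$
The second weight is about $0.0101$. The moments are $(\mu_2,\mu_4,\mu_6,\mu_8)=(3/5,\,9/5,\,27,\,945)$. Substitution in (2) gives $\alpha_1=5/3$ and $\alpha_2=\alpha_3=0$, which independently confirms that one step has bias $O(h^8)$.

### 3.3. Implications for the variance

A high order is useful only if it is not offset by a large variance. To compare the two, fix $s>0$ and let $\mathcal G(s,Q)$ be the class of real periodic functions $g=\sum_k\theta_ke^{2\pi ikx}$ satisfying
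$$
\sum_k|2\pi k|^{2s+2}|\theta_k|^2\le Q.
$$
For a filter $T$, with $W$ defined by (4), put
$$
B(T)=\sup_{t>0}\frac{|1-T(t)|}{t^s},\qquad V(T)=\frac1{2\pi}\int t^2T(t)^2\,dt=\int W^2 .
$$
The usual asymptotic expression for the maximal integrated risk over $\mathcal G(s,Q)$ is
$$
QB(T)^2h^{2s}+\frac{\sigma^2V(T)}{nh^3}.\tag{11}
$$
Section 4.1 derives this bound for the estimator computed from data. Its minimum over $h$ is proportional to $J(T)^{2s/(2s+3)}$, where $J(T)=B(T)^{3/s}V(T)$ is invariant under dilation.

The optimal filter is that of Pinsker (1980); see Efromovich (1998) for sharp estimation of derivatives. It is
$$
T_*(t)=(1-|t|^s)_+,\qquad B(T_*)=1,\qquad V_*:=V(T_*)=\frac{2s^2}{3\pi(s+3)(2s+3)}.
$$
One step can come arbitrarily close to it. The reason is that the function $\psi$ required by $T_*$ is concave, so the construction of Pólya (1949) yields a nonnegative kernel.

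**Theorem 3.10.** *For all $s>0$, $\eta>0$ and $N\ge2$, there is a kernel $K\in C_c^\infty$ of one-step order at least $2N$ whose one-step filter satisfies $B(T)\le1+\eta$ and $V(T)\le V_*+\eta$.*

*Proof.* We may assume that $2N>s$.

*Step 1: a concave function.* Put $a=2/(s+2)$ and $\psi_*(t)=t\sqrt{1-at^s}$ on $[0,1]$. Then $\psi_*\psi_*'=tT_*$, and
$$
p_*(t):=\psi_*'(t)=\frac{1-t^s}{\sqrt{1-at^s}}.
$$
This function decreases from $1$ to $0$, because its logarithmic derivative in $y=t^s$ is $-1/(1-y)+a/\{2(1-ay)\}<0$.

Extend $p_*$ by $1$ to the left and by $0$ to the right, and convolve it with a smooth probability density supported in $[\gamma,2\gamma]$. The result $p$ is smooth and nonincreasing. It equals $1$ near zero, vanishes beyond $1+2\gamma$, and satisfies $p_*\le p\le1$.

For $t>0$ put $\psi_0(t)=\int_0^tp$ and $T_0=\psi_0\psi_0'/t$, and extend both evenly. Then $T_*\le T_0\le1$, so $B(T_0)\le1$. By dominated convergence, we can fix $\gamma>0$ so small that $V(T_0)<V_*+\eta$.

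Define
$$
\zeta(u)=\int_0^\infty\cos(\tau u)\{-p'(\tau)\}\,d\tau,\qquad k_0(u)=\frac{1-\zeta(u)}{\pi u^2}.
$$
Here $-p'$ is a smooth, compactly supported probability density that vanishes near zero. Hence $\zeta$ is a Schwartz function whose moments all vanish. Also $\zeta(0)=1$ and $\zeta(u)<1$ for $u\ne0$. The identity
$$
\int\frac{(1-\cos tu)(1-\cos\tau u)}{\pi u^2}\,du=\min(|t|,\tau)
$$
gives $\psi_0(t)=\int(1-\cos tu)k_0(u)\,du$.

*Step 2: a kernel with the right moments.* Write $\|f\|=\int(1+|u|)^{2N}|f(u)|\,du$. For $0<\epsilon\le1$, choose an even $v_\epsilon\in C_c^\infty$ with $0\le v_\epsilon\le1/\pi$ that is within $\epsilon$ of $w(\epsilon\,\cdot)$, both uniformly and in $\|\cdot\|$. As $\epsilon\to0$,
$$
w(\epsilon\,\cdot)-(1-\zeta)v_\epsilon\longrightarrow d_0:=\zeta/\pi\quad\text{in }\|\cdot\|.
$$
The moments of the left side of degrees $0,2,\dots,2N-2$ therefore tend to zero.

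Fix $N$ smooth even functions supported in $1\le|u|\le2$ that are biorthogonal to $1,u^2,\dots,u^{2N-2}$. Let $b_\epsilon$ be the combination of them that has these same moments. Then $b_\epsilon\to0$ uniformly. Set
$$
k_\epsilon=\frac{(1-\zeta)v_\epsilon+b_\epsilon}{u^2},\qquad d_\epsilon=w(\epsilon\,\cdot)-u^2k_\epsilon .
$$
The function $k_\epsilon$ is even and belongs to $C_c^\infty$. It is nonnegative for small $\epsilon$, because $(1-\zeta)v_\epsilon$ is then bounded away from zero on $1\le|u|\le2$. All moments of $d_\epsilon$ of degree below $2N$ vanish, and $\|d_\epsilon-d_0\|\to0$. By dominated convergence,
$$
k_\epsilon\to k_0\ \text{ in }L^1,\qquad uk_\epsilon\to uk_0\ \text{ in }L^2.\tag{12}
$$

Take $K=k_\epsilon/\int k_\epsilon$ and $\alpha=\epsilon^{-1}\int k_\epsilon$. Since $\int u^2k_\epsilon=\int w(\epsilon u)\,du=1/\epsilon$, formula (3) gives the filter
$$
T_\epsilon(t)=\frac{\psi_\epsilon'(t)\{\epsilon+\psi_\epsilon(t)\}}t,\qquad \psi_\epsilon(t)=\int(1-\cos tu)k_\epsilon(u)\,du .
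$$

*Step 3: the variance and bias constants.* By (12) and Plancherel's theorem, $\psi_\epsilon\to\psi_0$ uniformly and $\psi_\epsilon'\to\psi_0'$ in $L^2$. As $\psi_0$ is bounded, $V(T_\epsilon)\to V(T_0)$.

For $\epsilon\ge0$, put $\xi=\sqrt{\epsilon^2+t^2}$ and $e_\epsilon(t)=\int(1-\cos tu)u^{-2}d_\epsilon(u)\,du$. Then $\epsilon+\psi_\epsilon=\xi-e_\epsilon$. This follows from (7) when $\epsilon>0$, and from the definition of $k_0$ when $\epsilon=0$. Hence
$$
T_\epsilon=1-\frac{e_\epsilon}{\xi}-\frac{\xi e_\epsilon'}{t}+\frac{e_\epsilon e_\epsilon'}t .
$$
The vanishing moments give $|e_\epsilon''(t)|\le Ct^{2N}$ uniformly in small $\epsilon$, and $e_\epsilon(0)=e_\epsilon'(0)=0$. Since $t\le\xi\le\sqrt2$ for $0<t\le1$, we obtain
$$
|1-T_\epsilon(t)|\le Ct^{2N},\qquad 0<t\le1,
$$
with $C$ independent of $\epsilon$. Thus the order is at least $2N$, and $\alpha=\kappa(K)/3$ by Lemma 3.2. Because $2N>s$, we also have $|1-T_\epsilon(t)|\le t^s$ on a fixed interval $(0,t_0]$.

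On $[t_0,\infty)$,
$$
\frac{|\psi_\epsilon'(t)-\psi_0'(t)|}t\le\Big|\frac1\xi-\frac1t\Big|+\int|d_\epsilon-d_0|\longrightarrow0
$$
uniformly. Therefore $T_\epsilon\to T_0$ uniformly on this interval, and $\limsup_{\epsilon\to0}B(T_\epsilon)\le1$. Any sufficiently small $\epsilon$ proves the theorem. ∎

The two natural competitors stay a positive distance from the optimum. For local polynomials we use the known fact that the equivalent kernel is the weight function multiplied by a polynomial, which limits its sign changes (Müller, 1987; Sidorenko and Riedel, 1993).

**Proposition 3.11.** *Fix $s>0$ and a degree $D$. There is $c>0$ such that $J(T)\ge V_*+c$ for every filter (10) with $l\ge0$, and for the interior filter of every local polynomial slope of degree at most $D$, with any kernel.*

*Proof.* We may assume $J(T)<\infty$ and dilate $T$ so that $B(T)=1$. Then $T\ge T_*$ on $[-1,1]$, so $(T-T_*)^2\le T^2-T_*^2$ everywhere. If $W_*$ corresponds to $T_*$ under (4), it follows that
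$$
\int(W-W_*)^2=\frac1{2\pi}\int t^2(T-T_*)^2\,dt\le J(T)-V_*.\tag{13}
$$
Two integrations by parts and the Riemann–Lebesgue lemma give
$$
W_*(u)=\frac1\pi\int_0^1(t-t^{s+1})\sin(tu)\,dt=-\frac{s\sin u}{\pi u^2}+o(u^{-2}),\qquad u\to\infty.
$$
Choose $D+2$ disjoint intervals, in increasing order, on which $W_*$ has alternating strict signs. Suppose that $W$ is a nonnegative function times a polynomial of degree at most $D$. Then $WW_*\le0$ throughout at least one of these intervals, say $I$. The left side of (13) is at least $\int_IW_*^2$, which proves the claim for local polynomials.

For each fixed $l$, the filter $T_l^G$ is everywhere positive, so (13) gives $J(T_l^G)>V_*$. Suppose that $J(T_l^G)\to V_*$ along a sequence $l\to\infty$. The dilated filters are monotone on $(0,\infty)$, so (13) forces pointwise convergence to $T_*$ there. The ratio of the points at which they equal $1/3$ and $2/3$ must then tend to $2^{1/s}$. But by (10), both points before dilation have square $2\log l+O(1)$, so their ratio tends to $1$. This is a contradiction. ∎

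## 4. Finite Designs and Risk Analysis

We now pass from the expectation operators to estimators computed from $n$ observations.

### 4.1. The minimax constant

Let $x_i=i/n$ and extend the data periodically. For $T_*$, the minimiser and minimum of (11) are
$$
h_n=\Big\{\frac{s\sigma^2}{\pi(s+3)(2s+3)Qn}\Big\}^{1/(2s+3)},\qquad \rho_n=\frac{s\sigma^2}{3\pi(s+3)nh_n^3}.
$$
For normal errors, Pinsker's lower bound states that every estimator of $g'$ has maximal integrated squared risk at least $(1-o(1))\rho_n$ over $\mathcal G(s,Q)$. Appendix A.2 recalls the proof.

**Theorem 4.1.** *For all $s>0$, $\eta>0$ and $N\ge2$, there is a kernel $K\in C_c^\infty$ of one-step order at least $2N$ such that the estimator based on (1), with $\alpha=\kappa(K)/3$ and $h=h_n$, satisfies*
$$
\limsup_{n\to\infty}\ \rho_n^{-1}\sup_{g\in\mathcal G(s,Q)}E\int_0^1\{\hat g_1'(x)-g'(x)\}^2\,dx\le1+\eta .
$$

*Proof.* Take a kernel from Theorem 3.10, with a sufficiently small tolerance. It is enough to bound the risk by (11) plus $o(h^{2s})$.

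Put $\Delta=1/(nh)$ and $u_i=(x_i-x)/h$. Note that $\Delta$ is of the order of a negative power of $n$. For $F\in C_c^\infty$ and any $m$, Poisson summation gives $\Delta\sum_iF(u_i)=\int F+O(\Delta^m)$, uniformly in $x$. Apply this to the moment sums in the two fits, and then to the sum that composes them. The weight of $Y_i$ in $\hat g_1'(x)$ is found to be
$$
\frac\Delta h\{W(u_i)+O(\Delta^m)\},
$$
and it is zero when $|u_i|$ exceeds a fixed constant. The variance is therefore $\sigma^2\{V(T)+o(1)\}/(nh^3)$, uniformly in $x$.

The estimator annihilates constants, so we may assume $\theta_0=0$. Then $g$ is bounded uniformly over the class. Up to a uniform error $O(\Delta^m/h)$, the mean of the estimator is the function with Fourier coefficients
$$
2\pi ik\,T(2\pi kh)\,\tilde\theta_k,\qquad \tilde\theta_k=\sum_{j\in\mathbb Z}\theta_{k+jn}.
$$
If $\tilde\theta_k$ is replaced by $\theta_k$, the integrated squared bias is at most $QB(T)^2h^{2s}$.

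It remains to bound the effect of this replacement. The Cauchy–Schwarz inequality gives $\sum_{|k|\le n/2}|\tilde\theta_k-\theta_k|^2\le Cn^{-2s-2}$. Since $tT(t)$ is bounded, these frequencies contribute $O(h^{-2}n^{-2s-2})=o(h^{2s})$ in squared norm. For $|k|>n/2$, the differences are bounded and $tT(t)$ is a Schwartz function. Those frequencies contribute $O(h^{-3}\Delta^m)$ for every $m$. The triangle inequality completes the proof. ∎

### 4.2. Irregular designs and the boundary

Two classical devices carry the bias reduction to a general design $0\le x_1<\dots<x_n\le1$. They are the reflection of Hestenes (1941) and spacing weights of the kind used by Gasser and Müller (1984). Let $\delta$ be the largest gap in the sequence $0,x_1,\dots,x_n,1$, so that $1/n\le2\delta$.

Put $m=2N+2$ and solve the Vandermonde system $\sum_{k=1}^mc_k(-k)^j=1$, $0\le j<m$. Let $\chi$ be smooth, equal to $1$ near zero and equal to $0$ on $[1/m,\infty)$. For $u>0$, the formulas
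$$
\bar g(-u)=\chi(u)\sum_{k=1}^mc_kg(ku),\qquad \bar g(1+u)=\chi(u)\sum_{k=1}^mc_kg(1-ku)
$$
extend $g\in C^{2N+1}[0,1]$ to $\bar g\in C^{2N+1}(\mathbb R)$, with a comparable norm.

Add design points at $-j/n$ and $1+j/n$ for $j\ge1$. Define their responses by the same formulas, replacing each value of $g$ by the response at the nearest original design point. Only finitely many added responses are nonzero. In every local linear fit, use the weights $\omega_iK\{(x_i-x)/h\}$, where $\omega_i$ is the length of the set of points nearest to $x_i$ in the enlarged design. Let $\hat g_l'$ be the resulting sharpened slope.

**Theorem 4.2.** *Suppose that $K$ is absolutely continuous, that $|K|+|K'|$ is bounded and decays exponentially, and that the $l$-step method has order at least $2N$. There are constants $c_0,C>0$, independent of the design, such that for $\delta\le c_0h$ and every $x\in[0,1]$,*
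$$
|E\hat g_l'(x)-g'(x)|\le C\|g\|_{C^{2N+1}}\Big(h^{2N}+\frac\delta h\Big),\qquad \operatorname{Var}\hat g_l'(x)\le\frac{C\sigma^2\delta}{h^3}.
$$

*Proof.* The cells partition $\mathbb R$ and have length at most $3\delta$. Hence, for integrable and absolutely continuous $F$,
$$
\Big|\sum_i\omega_iF(x_i)-\int F\Big|\le3\delta\int|F'|.
$$
With $u_i=(x_i-x)/h$, this gives $S_j:=h^{-1}\sum_i\omega_iu_i^jK(u_i)=\mu_j+O(\delta/h)$ for $j\le2$, uniformly in $x\in\mathbb R$. The intercept and slope weights are
$$
\frac{\omega_iK(u_i)}h\,\frac{S_2-S_1u_i}{S_0S_2-S_1^2},\qquad \frac{\omega_iK(u_i)}{h^2}\,\frac{S_0u_i-S_1}{S_0S_2-S_1^2}.
$$
Call the corresponding operators $\hat L_0$ and $\hat L_1$. For small $c_0$, the weights of $\hat L_\nu$ are bounded by $C\omega_ih^{-1-\nu}$, and their absolute values sum to at most $Ch^{-\nu}$.

Let $f$ have Lipschitz constant $1$. For $j=0,1$, the sum $h^{-1}\sum_i\omega_iu_i^jK(u_i)\{f(x_i)-f(x)\}$ is $O(h)$ and differs from the corresponding integral by $O(\delta)$. Thus
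$$
\|\hat L_\nu f-L_\nu f\|_\infty\le C\delta h^{-\nu},\qquad \nu=0,1.
$$
The operator $R$ at most doubles Lipschitz constants. A telescoping sum therefore gives
$$
\|\hat L_1A(I-\hat L_0)\bar g-L_1A(R)\bar g\|_\infty\le C\|\bar g'\|_\infty\,\delta/h.
$$
The means of the added responses differ from $\bar g$ by at most $C\delta\|g'\|_\infty$, which contributes an error of the same order. Lemma 3.1, applied to $\bar g$, now proves the bias bound.

Composing the weight bounds shows that the final weights on the enlarged design are at most $C\omega_i/h^2$ in absolute value, with absolute sum at most $C/h$. The added points that use a given original response have total cell length at most $C\delta$. After collecting terms, each original response has weight at most $C\delta/h^2$ in absolute value, and the absolute sum is still at most $C/h$. The sum of squared weights is thus at most $C\delta/h^3$. ∎

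For every $N$, Theorem 3.6 and Proposition 3.8 supply kernels to which this result applies with $l=1$. If $\delta=O(1/n)$ and $h=n^{-1/(4N+3)}$, the mean squared error is then $O(n^{-4N/(4N+3)})$, uniformly on $[0,1]$.

## 5. Conclusion and Future Directions

A single sharpening step with a nonnegative kernel can give the local linear slope any finite order of bias. The kurtosis determines the best available order, which grows exponentially with it. One step also suffices to approach the minimax constant over every periodic Sobolev ball of smoothness above one.

Several questions remain. The nearly minimax kernels constructed here depend on $s$ and have long tails, and we have not studied their behaviour in small samples. The exact constant is established for the periodic, equally spaced design, while for other designs and at the boundary we obtain only rates. It would also be of interest to find the analogue of $M(\kappa)$ for two or more steps.

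## References

Barndorff-Nielsen, O. E. (1997). Normal inverse Gaussian distributions and stochastic volatility modelling. *Scand. J. Statist.* 24.

Bizeul, P. and Klartag, B. (2025). Polynomial approximation in $L^2$ of the double exponential via complex analysis. arXiv:2502.07448.

Braun, W. J., Stafford, J. and Brown, P. (2020). Data sharpening via Firth's adjusted score function. *Statist. Probab. Lett.*, 108831.

Chang, F. and Braun, W. J. (2026). Bias reduction for local polynomial derivative estimation. arXiv:2608.13672.

Chen, H., Braun, W. J. and Shi, X. (2025). Iterated data sharpening. *J. Comput. Graph. Statist.* 34.

Cheng, M.-Y., Huang, T., Liu, P. and Peng, H. (2018). Bias reduction for nonparametric and semiparametric regression models. *Statist. Sinica* 28.

Choi, E., Hall, P. and Rousson, V. (2000). Data sharpening methods for bias reduction in nonparametric regression. *Ann. Statist.* 28.

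Efromovich, S. (1998). Simultaneous sharp estimation of functions and their derivatives. *Ann. Statist.* 26, 273–278.

Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications.* Chapman and Hall.

Gasser, T. and Müller, H.-G. (1984). Estimating regression functions and their derivatives by the kernel method. *Scand. J. Statist.* 11.

Hall, P. and Minnotte, M. C. (2002). High order data sharpening for density estimation. *J. R. Statist. Soc. B* 64.

Hestenes, M. R. (1941). Extension of the range of a differentiable function. *Duke Math. J.* 8.

Müller, H.-G. (1987). Weighted local regression and kernel methods for nonparametric curve fitting. *J. Amer. Statist. Assoc.* 82.

Park, B. U., Lee, Y. K. and Ha, S. (2009). $L_2$ boosting in kernel regression. *Bernoulli* 15, 599–613.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.

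Pólya, G. (1949). Remarks on characteristic functions. *Proc. Berkeley Symp. Math. Statist. Probab.*

Sidorenko, A. and Riedel, K. S. (1993). Optimal boundary kernels and weightings for local polynomial regression. arXiv:1803.06044.

Stuetzle, W. and Mittal, Y. (1979). Some comments on the asymptotic behavior of robust smoothers. *Lecture Notes in Math.* 757, 191–195.

Tukey, J. W. (1977). *Exploratory Data Analysis.* Addison-Wesley.

## Appendix A. Additional Proofs

### A.1. Growth of the kurtosis thresholds

We prove that $a_r\sim\pi^{-1}\log r$. The tools are the generating function of the Meixner–Pollaczek polynomials and the conformal map $\tanh$. For their use in polynomial approximation with exponential weights, see Bizeul and Klartag (2025). Throughout, $\tau(t)=\tanh\{\pi t/(2b)\}$, and constants may depend on $b$.

*Lower bound.* Fix $0<b<1$. The probability density $v(u)=(b/\pi)\operatorname{sech}(bu)$ has characteristic function $\operatorname{sech}\{\pi t/(2b)\}$. By (6), $(1+u^2)w\le Cv$.

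For real $t$ and $\tau=\tau(t)$, let $F_\tau(u)=\cosh\{\pi t/(2b)\}e^{itu}$. The addition formula for $\cosh$ gives
$$
\langle F_{\tau},F_{\tilde\tau}\rangle_{L^2(v)}=(1-\tau\tilde\tau)^{-1}.
$$
The map $\tau\mapsto F_\tau$ is real analytic from $(-1,1)$ into $L^2(v)$, and its $k$th Taylor coefficient $P_k$ at zero is a polynomial of degree at most $k$. Differentiating the last display shows that the $P_k$ are orthonormal and that $\langle F_\tau,P_k\rangle=\tau^k$. It follows that the $L^2(v)$ distance from $e^{itu}$ to the polynomials of degree less than $2r$ is exactly $\tau(t)^{2r}$.

Put $S=(b^2/\pi)\log r$ and
$$
f(u)=\frac{1-\cos Su}{u^2}=\int_0^S(S-t)\cos(tu)\,dt.
$$
Let $q$ be the projection of $f$ in $L^2(v)$ onto the polynomials of degree less than $2r$. It is even, so it is admissible in (8). Since $\tanh x\le1-e^{-2x}$ for $x\ge0$,
$$
\|f-q\|_{L^2(v)}\le S^2\tau(S)^{2r}\le S^2\exp(-2r^{1-b}).
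$$
Also $|f|\le S^2$. Replacing $q$ by $f$ in the first expression in (8) therefore changes it by $o(1)$. Using (7),
$$
a_r\ge\int\frac{\sin^2Su}{u^2}\,w(u)\,du-o(1)=\tfrac12\big(\sqrt{1+4S^2}-1\big)-o(1).
$$
Thus $\liminf a_r/\log r\ge b^2/\pi$. Now let $b\uparrow1$.

*Upper bound.* Fix $1<b<2$ and put
$$
G(t)=\frac t{\sqrt{1+t^2}},\qquad G_r(t)=G(t)\{1-\tau(t)^{2r}\}.
$$
Both functions are analytic in $|\operatorname{Im}t|<b/2$. Writing $x+iy=\pi t/b$, we have in this strip
$$
|\tau|^2=\frac{\cosh x-\cos y}{\cosh x+\cos y}<1,\qquad |1-\tau^{2r}|\le r|1-\tau^2|\le4re^{-|x|}.\tag{14}
$$
Let $k(u)=(2\pi)^{-1}\int G_r(t)\sin(tu)\,dt$. Shifting the contour shows that $k(u)=O(e^{-b'|u|})$ for each $b'<b/2$. Fourier inversion gives $\int k(u)\sin(tu)\,du=G_r(t)$ throughout the strip.

By (7), $G(t)=\int u^{-1}\sin(tu)w(u)\,du$. Since $G_r-G=O(t^{2r+1})$, comparison of Taylor coefficients gives $\int qw=\int uqk$ for every $q$ admissible in (8). Now apply the Cauchy–Schwarz inequality, the lower bound in (6), and the inequality $e^{|u|}\le b+Cu^2\cosh u$. This yields
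$$
a_r\le\int\frac{k^2}w\le\pi b\int k^2+C\int u^2k(u)^2\cosh u\,du.\tag{15}
$$

By Plancherel's theorem and (14),
$$
\pi\int k^2=\int_0^\infty G_r^2\le\int_0^\infty\min(1,4re^{-\pi t/b})\,dt=\frac b\pi\log r+O(1).
$$
The last integral in (15) equals $(2\pi)^{-1}\int|G_r'(t+i/2)|^2\,dt$. On the line $\operatorname{Im}t=1/2$, the function $G$ is bounded, $G'$ is square integrable, and $\cos y=\cos\{\pi/(2b)\}>0$. Hence (14) gives $|\tau|^2\le1-ce^{-|x|}$ and $|\tau'|\le Ce^{-|x|}$ on this line. Consequently,
$$
|G_r'|\le2|G'|+Cre^{-|x|}\exp(-cre^{-|x|}/2).
$$
The substitution $z=re^{-|x|}$ bounds the integral of the square of the second term by $C\int_0^\infty ze^{-cz}\,dz$, uniformly in $r$. Thus (15) gives $a_r\le(b^2/\pi)\log r+O(1)$. Letting $b\downarrow1$ completes the proof of Theorem 3.6. ∎

### A.2. Pinsker's lower bound

This is Pinsker's argument, written in the notation of Section 4.1. Put $h=h_n$. Use the real orthonormal trigonometric basis, with angular frequencies $t_j=2\pi\lceil j/2\rceil$, $j\ge1$. Fix $0<\gamma<1$, and give the coefficients of $g$ independent centred normal priors with variances
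$$
(1-\gamma)\frac{\sigma^2}n\{(t_jh)^{-s}-1\}_+ .
$$
Only $O(1/h)=o(n)$ coefficients are nonzero. Given $g$, their empirical versions are independent, unbiased and normal with variance $\sigma^2/n$, and they are sufficient. Summing the posterior variances with weights $t_j^2$ shows that the Bayes risk for $g'$ is at least
$$
(1-\gamma)\frac{\sigma^2}n\sum_jt_j^2\{1-(t_jh)^s\}_+=(1-\gamma+o(1))\rho_n .
$$

Under the prior, the squared Sobolev norm is a weighted sum of independent $\chi^2_1$ variables. The weights are $O(h)$, and their sum tends to $(1-\gamma)Q$ by the definition of $h_n$. A Chernoff bound gives $P\{g\notin\mathcal G(s,Q)\}=O(e^{-c/h})$.

Projecting an estimator onto the $L^2$ ball of radius $\sqrt Q$ does not increase its risk on $\mathcal G(s,Q)$. For a projected estimator, the loss has a bounded second moment under the prior. By the Cauchy–Schwarz inequality, the event $g\notin\mathcal G(s,Q)$ contributes $o(\rho_n)$ to its Bayes risk. The maximal risk over $\mathcal G(s,Q)$ is therefore at least $(1-\gamma+o(1))\rho_n$, and $\gamma$ is arbitrary. ∎
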